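# Private Query Release When the Public Data Comes Last

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private query release in which a curator publishes a synopsis of the private data first, and an analyst then combines it with public samples. Bassily, Cheu, Moran, Nikolov, Ullman and Wu showed that $O(d\log(1/\alpha)/\alpha)$ public samples suffice for error $\alpha$ on any class of VC dimension $d$, provided that the curator sees them. Without private data, $d/\alpha^2$ samples are needed.

We show that when the public data comes last, this saving depends on the Littlestone dimension $L$. Our main result is a class whose VC dimension and dual VC dimension are at most two, and which requires $\Omega(\min\{L^{1/4}/\alpha,\ 1/\alpha^2\})$ public samples. The bound holds under pure or concentrated privacy, for any number of private samples. Conversely, $O(d\sqrt L\log(1/\alpha)/\alpha)$ public samples suffice for every class, under pure privacy. We also determine the optimal dependence on $\alpha$ for each VC class. The public sample complexity is zero for finite classes, $\Theta(\log(1/\alpha)/\alpha)$ for infinite classes with $L<\infty$, and $\Theta(1/\alpha^2)$ otherwise.

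## 1 Introduction

Private query release asks for estimates of the means of all queries in a class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$, up to error $\alpha$, from a sensitive sample of an unknown distribution $D$. Without privacy, the sample complexity is $\Theta(d/\alpha^2)$, where $d$ is the VC dimension. With differential privacy, the task can be impossible even when $d=1$ [ALMM19].

Bassily et al. [BCM+20] showed that a small public sample removes this obstacle. Their Public-data-Assisted Private (PAP) algorithm builds a finite cover of $\mathcal H$ from $O(d\log(1/\alpha)/\alpha)$ public samples, and answers the queries in the cover from the private data. It uses almost quadratically fewer public samples than an algorithm with no private data.

That algorithm must be given the public sample before it touches the private one. The opposite order is often more natural. A statistical agency publishes once, and each analyst later brings a small sample of her own. If the saving survived in this order, one release would serve any number of analysts, and none of them would have to disclose a sample. We call such algorithms *private-first*, and we ask how far the bound of [BCM+20] extends to them.

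### 1.1 Our results

Throughout, $d$ is the VC dimension and $L$ is the Littlestone dimension. The number of private samples may be any finite number that does not depend on $D$.

1. **Upper bound.** Every class has a private-first algorithm with pure privacy that uses $O(d\sqrt L\log(1/\alpha)/\alpha)$ public samples (Theorem 3.1).

2. **Lower bound for a class of VC dimension two.** Our main result is that a polynomial dependence on $L$ is necessary. For all $d\ge2$ and $L\ge2d$, we construct a class with dimensions at most $d$ and $L$ that requires
$$\Omega\left(\min\left\{\frac{d^{3/4}L^{1/4}}{\alpha},\ \frac d{\alpha^2}\right\}\right)$$
public samples under pure or concentrated privacy (Theorem 4.1). For $d=2$ the dual VC dimension is also at most two.

3. **The rate for every class.** Under pure or concentrated privacy, each VC class has public sample complexity $0$, $\Theta(\log(1/\alpha)/\alpha)$ or $\Theta(1/\alpha^2)$. The last case occurs exactly when $L=\infty$ (Corollary 5.4).

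For example, take $d=2$ and $L\approx\alpha^{-4}$ in the second result. A curator who sees $O(\log(1/\alpha)/\alpha)$ public samples can release the class with pure privacy from $\mathrm{poly}(1/\alpha)$ private samples, by adding Laplace noise to the cover of [BCM+20]. If the curator goes first, no amount of private data saves the analyst more than a constant factor.

We do not determine the exponent of $L$: for constant $d$, our bounds place it between $1/4$ and $1/2$. Our algorithm also uses a very large private sample. The restriction on the privacy notion in the second result is necessary, since under approximate privacy every class with $L<\infty$ can be released without public data [GGKM21].

### 1.2 Techniques

**Upper bound.** We enlarge $\mathcal H$ without increasing its VC dimension, and organize the enlarged class into $L+1$ ranks. A function is *isolated* if no function of the next rank is close to it. Each party computes from its own sample a list of bounded size that contains all isolated functions. The curator publishes their means under hashed names. Every query is within distance $\tilde O(dL/m)$ of an isolated function, and the analyst estimates the difference from her $m$ samples.

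**Lower bound for VC dimension two.** The hard distribution has two clusters, one slightly heavier than the other. The curator knows which is heavier, and the analyst can separate her samples into the two clusters. However, they have no common name for either cluster. To arrange this, we construct a random chain of nested sets whose odd and even members have vanishing maximal correlation. The even members define a cluster and the odd members are its samples. The nesting keeps the VC dimension at two, however long the chain is.

**Lower bounds for general classes.** For $L=\infty$, we adapt the Ramsey argument of [ALMM19] to show that the synopsis cannot tell the analyst how her sample interleaves with the private one. For other infinite classes, we use a coupon collector argument.

### 1.3 Other related work

Learning with public data was studied in [BNS13, ABM19], with a curator who sees the public sample. The order of access is known to matter in non-convex optimization [GHN+23] and in the hybrid model [BKN+19]. Aliakbarpour et al. [ABS+24] use fingerprinting to separate *billboard* algorithms, which publish one synopsis for local post-processing, from jointly private algorithms. Their bounds concern the amount of private data, whereas ours hold for every amount.

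The closest result in spirit to Theorem 4.1 is due to Stemmer and Tsfadia [ST26]. They give classes of VC dimension at most two that require $\Omega(L\log L)$ *private* samples for approximately private learning. We do not use their construction. Ours is modeled on the free pseudospaces of model theory [Ten14, BMZ14] and on the coset constructions of [Ott12]. Its first step gives a Wenger graph [Wen91].

The ranks in Section 3 are a variant of the irreducibility technique of [GGKM21], as refined by Lyu [Lyu25]; see also [MY26]. The use of hashing follows the connection between pure privacy and one-way communication [FX14]. The Hilbert matrix argument in Lemma 5.2 appears, for private learning, in work of Dharangutte and Sanyal [DS26].

## 2 Preliminaries

We take $\mathcal X$ and $\mathcal H$ to be countable, to avoid questions of measurability. We write $D(h)$ for the mean of a function and $D(C)$ for the probability of a set. For a sample $u$, the empirical versions are $u(h)$ and $u(C)$. The error of $G:\mathcal H\to[-1,1]$ is $\mathrm{Err}_D(G)=\sup_{h\in\mathcal H}|G(h)-D(h)|$.

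### 2.1 Tools from learning theory

The Littlestone dimension $\mathrm{Ldim}(\mathcal G)$ is the optimal mistake bound for online learning of $\mathcal G$ [Lit88]. We set $\mathrm{Ldim}(\emptyset)=-1$. It is at least the VC dimension. If, for some $x$, both subclasses $\{g\in\mathcal G:g(x)=\pm1\}$ have Littlestone dimension at least $\ell\ge0$, then $\mathrm{Ldim}(\mathcal G)\ge\ell+1$.

**Fact 2.1** (Relative deviations; [BBL05, Theorem 5.1] with Sauer's lemma). *There is an absolute constant $C_0$ such that the following holds. Let $\mathcal G$ have VC dimension at most $d$, let $m\ge d\ge1$, and put $a=C_0d\ln(2m/d)/m$. With probability at least $0.99$ over $u\sim D^m$, every set $C$ of the form $\{f\ne g\}$ or $\{f>g\}$, with $f,g\in\mathcal G$, satisfies*
$$|D(C)-u(C)|\le\sqrt{aD(C)}+a .$$

We call such a sample *typical*. It satisfies $D(C)\le2u(C)+3a$ and $u(C)\le2D(C)+2a$ for these sets.

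**Fact 2.2.** *For every $N$, there are points $x_1,\dots,x_N$ and queries $h_1,\dots,h_N\in\mathcal H$ such that:*

*(a) if $\mathrm{Ldim}(\mathcal H)=\infty$, then $h_i(x_j)=+1$ exactly when $j\le i$ (see [ALMM19]);*

*(b) if $\mathcal H$ is infinite and $\mathrm{Ldim}(\mathcal H)<\infty$, then, possibly after negating all the $h_i$, we have $h_i(x_j)=+1$ exactly when $j=i$.*

Part (b) follows from [BB05]: every large enough set system contains a large identity, co-identity or triangular matrix. Finite Littlestone dimension excludes the last option.

### 2.2 Tools from differential privacy

Two distributions are *$(\varepsilon,\delta)$-indistinguishable* if $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$, and the same holds with $P$ and $P'$ exchanged. A mechanism on $\mathcal X^n$ is $(\varepsilon,\delta)$-DP if its output laws on data sets that differ in one record are $(\varepsilon,\delta)$-indistinguishable. *Pure* privacy, or $\varepsilon$-DP, is the case $\delta=0$.

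*Concentrated* privacy, or $\rho$-zCDP, bounds the Rényi divergence of each order $\lambda>1$ between these laws by $\rho\lambda$. It is implied by pure privacy, and for every $\delta>0$ it implies $(\varepsilon,\delta)$-DP with a finite $\varepsilon$ [BS16].

**Definition 2.3.** A family of distributions is *$K$-bounded* if there is a distribution $P_0$ with respect to which each member has a density $w$ with $\mathbb E_{P_0}w^2\le K$. A mechanism is *bounded* if its output laws are $K$-bounded for some finite $K$.

By group privacy, $\varepsilon$-DP mechanisms are bounded with $K=e^{\varepsilon n}$, and $\rho$-zCDP mechanisms are bounded with $K=e^{2\rho n^2}$ [BS16]. Mixtures of the output laws obey the same bound, by convexity.

The *maximal correlation* $\mathrm{cor}(A,B)$ is the least $\gamma$ such that $\|\mathbb E[f(A)\mid B]\|_2\le\gamma\|f(A)\|_2$ for all real or complex $f$ of mean zero. It is symmetric in $A$ and $B$. If $(A',B')$ is an independent copy of $(A,B)$, then $\mathrm{cor}((A,A'),(B,B'))=\mathrm{cor}(A,B)$ [Wit75].

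**Lemma 2.4.** *Suppose that $\tau$ is independent of $B$ given $A$, and that its conditional laws given $A$ are $K$-bounded. Then the law of $(\tau,B)$ is within total variation distance $\frac12\sqrt K\,\mathrm{cor}(A,B)$ of the product of its marginals.*

*Proof.* Let $w_\tau(A)$ be the conditional density of $\tau$. The distance equals
$$\tfrac12\,\mathbb E_{\tau\sim P_0}\big\|\mathbb E[w_\tau(A)\mid B]-\mathbb E\,w_\tau(A)\big\|_1\le\tfrac12\,\mathrm{cor}(A,B)\,\mathbb E_{\tau\sim P_0}\|w_\tau(A)\|_2 .$$
The last expectation is at most $\sqrt K$, by Jensen's inequality. ∎

We will also use Pinsker's inequality, together with the following bound for $0\le\theta\le1/2$:
$$\mathrm{KL}\left(\mathrm{Ber}\big(\tfrac{1+\theta}2\big)\,\big\|\,\mathrm{Ber}\big(\tfrac{1-\theta}2\big)\right)=\theta\ln\tfrac{1+\theta}{1-\theta}\le4\theta^2.\tag{1}$$

### 2.3 Our model: private-first query release

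**Definition 2.5.** A *private-first algorithm* consists of two randomized maps. The *curator* maps a private sample $z\in\mathcal X^n$ to a synopsis $\tau$. The *analyst* maps $\tau$ and a public sample $x\in\mathcal X^m$ to a function $G:\mathcal H\to[-1,1]$. The algorithm is *$\alpha$-accurate* if, for every $D$, we have $\mathrm{Err}_D(G)\le\alpha$ with probability at least $9/10$ when $z\sim D^n$ and $x\sim D^m$ are independent.

Privacy is required of the curator only. By post-processing, such an algorithm is a PAP algorithm in the sense of [BCM+20].

## 3 A Private-First Algorithm for Classes of Finite Littlestone Dimension

Fix a class $\mathcal H$ with $1\le d\le L<\infty$ and a sample size $m\ge d$. Let $a$ be as in Fact 2.1. For $f\in\{\pm1\}^{\mathcal X}$ and $S\subseteq\mathcal X$, let $\mathcal H[f,S]$ be the set of queries that agree with $f$ on $S$. For $0\le\ell\le L+1$, put $t_\ell=(m+1)(L+1)^{L+1-\ell}$ and
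$$\mathcal H_\ell=\big\{f\in\{\pm1\}^{\mathcal X}:\ \mathrm{Ldim}(\mathcal H[f,S])\ge\ell\text{ whenever }|S|\le t_\ell\big\}.$$

Then $\mathcal H\subseteq\mathcal H_0$ and $\mathcal H_{L+1}=\emptyset$. On any $d+1$ points, each member of $\widehat{\mathcal H}=\bigcup_\ell\mathcal H_\ell$ agrees with some query in $\mathcal H$. Hence $\widehat{\mathcal H}$ has VC dimension $d$.

For $u\in\mathcal X^m$, define
$$\mathrm{List}(u)=\bigcup_{\ell=0}^{L}\big\{f\in\mathcal H_\ell:\ \text{no member of }\mathcal H_{\ell+1}\text{ agrees with }f\text{ on }u\big\}.$$

Set $M=(L+1)2^{t_0}$, $J=200M^2$ and $m'=\lceil2a^{-2}\ln(200M)\rceil$. A *table* is a map from $[J]$ to $(a\mathbb Z\cap[-1,1])\cup\{\bot\}$. Let $W$ be the number of tables, and let $b=\lceil100W/\varepsilon\rceil$.

> **Algorithm 1.**
>
> *Curator*, given $n=b(m+m')$ private samples:
> 1. Choose independent uniform values $\varphi(f)\in[J]$ for all $f\in\bigcup_u\mathrm{List}(u)$.
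> 2. Split the data into $b$ batches $(u,u')\in\mathcal X^m\times\mathcal X^{m'}$.
> 3. Form a table for each batch. For every $f\in\mathrm{List}(u)$, store $u'(f)$, rounded to the grid, at position $\varphi(f)$. Resolve conflicts by a fixed rule, and fill the other positions with $\bot$.
> 4. Let $c_T$ be the number of batches whose table is $T$. Publish $\varphi$ and a table $T$ drawn with probability $(c_T+1/\varepsilon)/(b+W/\varepsilon)$.
>
> *Analyst*, given $\varphi$, $T$, the public sample $x$, and a query $h$:
> 1. Among the $f\in\mathrm{List}(x)$ with $T(\varphi(f))\ne\bot$, choose one that minimizes $x(f\ne h)$. If there is none, return $0$.
> 2. Return $G(h)=T(\varphi(f))+x(h-f)$, clipped to $[-1,1]$.

**Theorem 3.1** (Upper bound). *The curator in Algorithm 1 is $\varepsilon$-DP, and the algorithm is $24\sqrt L\,a$-accurate. Consequently, for $\alpha\le1/2$, there is an $\alpha$-accurate private-first algorithm with an $\varepsilon$-DP curator and*
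$$m=O\left(\min\left\{\frac{d\sqrt L\,\log(1/\alpha)}{\alpha},\ \frac d{\alpha^2}\right\}\right).$$

The proof uses the following bound, which also shows that the domain of $\varphi$ is countable.

**Lemma 3.2.** *For every $u\in\mathcal X^m$, we have $|\mathrm{List}(u)|\le M$.*

*Proof.* Fix $\ell\le L$ and a labeling of $u$ that no member of $\mathcal H_{\ell+1}$ realizes. We grow a tree of partial labelings, with this one at the root. At a given node, let $\mathcal G$ be the set of queries in $\mathcal H$ consistent with the node. If $\mathrm{Ldim}(\mathcal G)\le\ell$, the node is a leaf.

Otherwise, let $f$ give each point the label whose subclass of $\mathcal G$ has the larger Littlestone dimension, breaking ties arbitrarily. The other subclass then has dimension less than $\mathrm{Ldim}(\mathcal G)$. The function $f$ extends the node's labeling, so $f\notin\mathcal H_{\ell+1}$. Hence some $S$ with $|S|\le t_{\ell+1}$ has $\mathrm{Ldim}(\mathcal H[f,S])\le\ell$. Branch on all extensions of the node's labeling to $S$. Every child has smaller dimension than $\mathcal G$, whether or not it agrees with $f$.

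Each path branches at most $L$ times, so a leaf labels at most $m+Lt_{\ell+1}<t_\ell$ points. Over all root labelings, there are at most $2^{t_\ell}$ leaves.

Suppose that two members of $\mathcal H_\ell$ are consistent with the same leaf and differ at a point $v$. Apply the definition of $\mathcal H_\ell$ to the points of the leaf together with $v$. Both labels of $v$ leave a subclass of dimension at least $\ell$. The leaf therefore has dimension at least $\ell+1$, a contradiction. So each $\ell$ contributes at most $2^{t_\ell}\le 2^{t_0}$ functions to the list. ∎

*Proof of Theorem 3.1.* For fixed $\varphi$, changing one record changes each $c_T$ by at most one. The probability of each table thus changes by a factor of at most $1+\varepsilon\le e^\varepsilon$. This proves privacy.

With probability $b/(b+W/\varepsilon)\ge0.99$, the published table is that of a uniformly random batch $(u,u')$. Each of the following four events also has probability at least $0.99$:

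- $u$ is typical for $\widehat{\mathcal H}$.
- $x$ is typical for $\widehat{\mathcal H}$.
- $\varphi$ is injective on $\mathrm{List}(u)\cup\mathrm{List}(x)$.
- $|u'(f)-D(f)|\le a$ for all $f\in\mathrm{List}(u)$.

The last two follow from Lemma 3.2, a union bound and Hoeffding's inequality. Assume that all five events occur. The analyst then chooses from $\mathrm{List}(u)\cap\mathrm{List}(x)$, and $|T(\varphi(f))-D(f)|\le2a$ for every $f$ in this set.

Call $f$ *isolated* if, for some $\ell$, we have $f\in\mathcal H_\ell$ and $D(f\ne g)>3a$ for all $g\in\mathcal H_{\ell+1}$. A typical sample distinguishes $f$ from every such $g$. Thus both lists contain all isolated functions.

Now fix $h\in\mathcal H\subseteq\mathcal H_0$. Starting from $h$, repeatedly move to a function of the next rank within distance $3a$, as long as one exists. After at most $L$ moves we reach an isolated $f^*$ with $D(f^*\ne h)\le3La$. The analyst's choice $f$ therefore satisfies
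$$x(f\ne h)\le x(f^*\ne h)\le8La,\qquad\text{and so}\qquad D(f\ne h)\le19La.$$
Since $h-f=2(\mathbf 1_{h>f}-\mathbf 1_{f>h})$, Fact 2.1 gives
$$|G(h)-D(h)|\le2a+4\big(\sqrt{19L}\,a+a\big)\le24\sqrt L\,a .$$

If $L\le\alpha^{-2}$, solving $24\sqrt L\,a\le\alpha$ gives the first bound on $m$. The second is attained by the empirical means of $x$, and it implies the first when $L>\alpha^{-2}$. ∎

## 4 A Lower Bound for a Class of VC Dimension Two

We now show that the dependence on $L$ in Theorem 3.1 cannot be replaced by any function of the VC dimension and the dual VC dimension.

**Theorem 4.1** (Main lower bound). *For all integers $k,N\ge1$, there is a class $\mathcal H$ with VC dimension at most $2k$ and Littlestone dimension at most $(2N+1)k$ that has the following property. For $\alpha\le1/400$, every $\alpha$-accurate private-first algorithm with a bounded curator has*
$$m\ \ge\ \min\left\{\frac{kN^{1/4}}{400\,\alpha},\ \frac{k}{(160\,\alpha)^2}\right\}.$$
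*If $k=1$, the dual VC dimension of $\mathcal H$ is at most two.*

The bound in the introduction follows by taking $k=\lfloor d/2\rfloor$ and $N=\lfloor(L/k-1)/2\rfloor$. The main ingredient is the following construction.

**Lemma 4.2.** *For all integers $R\ge1$ and $q\ge2$, there are a finite set $Y$, a family $\mathcal F$ of nonempty subsets of $Y$ called flats, and a random chain of flats $F_1\supset\dots\supset F_R=\{y\}$ such that:*

1. *A nonempty intersection of two flats is a flat, and every strictly decreasing chain has at most $R$ flats.*
2. *Among any three flats, there are two whose intersection is contained in the third.*
3. *Every flat has at most $|Y|/q$ elements.*
4. *The sequence $F_1,\dots,F_R$ is a Markov chain, and $y$ is uniform on $Y$.*
5. $\mathrm{cor}\big((F_1,F_3,\dots),(F_2,F_4,\dots)\big)\le(R-1)\sqrt{3/q}$.

*Proof.* For $R=1$, let $Y=[q]$ and let the flats be the singletons. Now suppose that we have the construction for $R$. Let $r=3\max_{F\in\mathcal F}|F|$. Choose a prime $P\ge|Y|$, identify $Y$ with a subset of $\mathbb F_P$, and put
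$$v_y=(1,y,\dots,y^{r-1})\in\mathbb F_P^r,\qquad U_F=\mathrm{span}\{v_y:y\in F\}.$$
Any $r$ or fewer of the vectors $v_y$ are linearly independent. In particular, the vectors indexed by the union of any three flats are independent, and $U_F$ determines the flat $F$.

The new ground set is $Y'=\mathbb F_P^r$. The new flats are all the cosets $c+U_F$ with $F\in\mathcal F\cup\{\emptyset\}$. For the new chain, draw $c\in Y'$ uniformly and independently of the old chain, and set
$$F_i'=c+U_{F_i}\quad(i\le R),\qquad F_{R+1}'=\{c\}.$$

*Property 1.* By linear independence, $U_F\cap U_{E}=U_{F\cap E}$. So two cosets that meet at $c$ intersect in the flat $c+U_{F\cap E}$. A strict chain of cosets gives a strict chain in $\mathcal F\cup\{\emptyset\}$, which has at most $R+1$ members.

*Property 2.* Consider three cosets $C_j=c_j+U_{E_j}$. If two of them are disjoint, we are done. Otherwise, extend $\{v_y:y\in E_1\cup E_2\cup E_3\}$ to a basis of $\mathbb F_P^r$. In this basis, $C_j$ is defined by prescribing the coordinates that are not indexed by $E_j$. The three prescriptions are pairwise consistent, so they are jointly consistent. Thus the cosets have a common point $c$. By induction, or trivially if some $E_j$ is empty, we can reorder so that $E_1\cap E_2\subseteq E_3$. Then
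$$C_1\cap C_2=c+U_{E_1\cap E_2}\subseteq C_3.$$

*Property 3.* A new flat has density at most $P^{r/3-r}\le1/P\le1/q$, because $P\ge|Y|\ge q$.

*Property 4.* The point $c$ is uniform by definition. For $i\le R$, conditioning on $F_1',\dots,F_i'$ is the same as conditioning on $F_1,\dots,F_i$ and the coset $F_i'$. The law of $(F_{i+1},\dots,F_R)$ then depends only on $F_i$, and $c$ is independently uniform on $F_i'$. Hence the law of the rest of the new chain depends only on $F_i'$.

*Property 5.* Split the old chain by parity into $S$ and $T$, where $S$ contains $F_R=\{y\}$. Let $\gamma=\mathrm{cor}(S,T)$. The two parts of the new chain carry the same information as
$$S'=(S,\ c+\mathbb F_Pv_y)\qquad\text{and}\qquad T'=(T,\ c).$$
Let $f(T,c)$ have mean zero. With $\omega=e^{2\pi i/P}$, expand
$$f(T,c)=\sum_{\xi\in\mathbb F_P^r}f_\xi(T)\,\omega^{\langle\xi,c\rangle}.$$
Given $S'$, the point $c$ is uniform on a line of direction $v_y$, and $T$ independently has its conditional law given $S$. Therefore
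$$\mathbb E[f\mid S']=\sum_\xi g_\xi(S)\,\omega^{\langle\xi,c\rangle},\qquad g_\xi(S)=\mathbf 1\{\langle\xi,v_y\rangle=0\}\cdot\mathbb E[f_\xi(T)\mid S].$$

Since $f_0$ has mean zero, $\|g_0\|_2\le\gamma\|f_0\|_2$. For $\xi\ne0$, the expression $\langle\xi,v_y\rangle$ is a nonzero polynomial in $y$ of degree less than $r$. It vanishes with probability at most $r/|Y|\le3/q$. Separating $f_\xi$ into its mean and its centered part gives
$$\|g_\xi\|_2\le\sqrt{3/q}\,|\mathbb Ef_\xi|+\gamma\|f_\xi-\mathbb Ef_\xi\|_2\le\big(\sqrt{3/q}+\gamma\big)\|f_\xi\|_2 .$$
By Parseval's identity in $c$, we conclude that $\mathrm{cor}(S',T')\le\gamma+\sqrt{3/q}$. ∎

*Proof of Theorem 4.1.*

**The class.** Let $R=2N+1$. Let $(Y,\mathcal F)$ be the disjoint union, over all $q\ge2$, of the set systems from Lemma 4.2. Properties 1 and 2 hold for this union. The domain is $\mathcal X=([k]\times\mathcal F)\cup\{*\}$. For each $(y_1,\dots,y_k)\in Y^k$, the class contains the query that equals $+1$ at $(i,F)$ when $y_i\in F$, and $-1$ everywhere else.

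By Property 2, no three points with the same first coordinate are shattered. So the VC dimension is at most $2k$. If $k=1$ and three queries were shattered by the domain, there would be three flats, each missing a different one of three elements of $Y$ and containing the other two. This also contradicts Property 2.

To bound the Littlestone dimension, consider the following online learner. For each $i$, it stores the intersection of the flats $F$ for which $(i,F)$ has been labeled $+1$. It predicts $+1$ at $(i,F)$ exactly when such an intersection has been stored and is contained in $F$. Its positive predictions are always correct, and each mistake creates or strictly shrinks a stored flat. By Property 1, it makes at most $kR$ mistakes.

**Parameters.** Fix an $\alpha$-accurate algorithm with a $K$-bounded curator. Assume for now that $m\ge k$, and set
$$s=\min\left\{\frac{\sqrt N}5,\ \frac mk\right\},\qquad\mu=\frac{sk}m,\qquad\theta=\frac1{20\sqrt s}.$$
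Then $s\ge1/5$, $\mu\le1$ and $\theta\le1/2$. We will prove that
$$\alpha>\frac{\mu\theta}8=\frac{k\sqrt s}{160\,m}.\tag{2}$$
The two possible values of $s$ then give the two terms in the theorem. The case $m<k$ cannot occur: after adding unused samples to make $m=k$, inequality (2) would give $\alpha>1/400$.

Choose $q\ge100/\alpha$ so large that $\frac12\sqrt K\,R\sqrt{3/q}\le0.01$. All chains below come from Lemma 4.2 with this $q$.

**The distribution.** Draw $\sigma\in\{\pm1\}^k$ uniformly. For each $(i,b)\in[k]\times\{\pm1\}$, independently draw a chain. Write $A_{i,b}$ for its even flats and $B_{i,b}$ for its odd flats. Its last flat $\{y_{i,b}\}$ is part of $B_{i,b}$.

We define $D$ in terms of $\sigma$ and the even flats. With probability $1-\mu$, a sample is $*$, and its *tag* is also $*$. For each $(i,b)$ and each $j\in[N]$, the sample has tag $(i,b,j)$ with probability
$$\frac{\mu(1+\theta\sigma_ib)}{2kN}.$$
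In that case the sample is $(i,F)$, where $F$ is drawn from the conditional law of $F_{2j-1}$ given $A_{i,b}$. Tags are used only in the analysis.

By the Markov property, the odd flats of a chain are independent given the even flats. We may therefore generate the public sample as follows. First draw its $m$ tags. For the first occurrence of a tag $(i,b,j)$, use the flat $F_{2j-1}$ from $B_{i,b}$. For later occurrences, draw fresh flats from the conditional law. Draw the private sample afresh from $D$. Given $\sigma$ and the even flats, the two samples are independent, with laws $D^m$ and $D^n$.

**Accurate answers recover most of $\sigma$.** For $\nu\in\{\pm1\}^k$, let $h_\nu$ be the query indexed by $(y_{1,\nu_1},\dots,y_{k,\nu_k})$. Let $\hat\sigma$ be a maximizer of $G(h_\nu)$ over $\nu$.

A flat with tag $(i,b,j)$ contains the flat $F_{2j}$ of $A_{i,b}$, so it contains $y_{i,b}$. Let $\Lambda$ be the probability that a fresh sample has some tag $(i,b,j)$ and also contains $y_{i,-b}$. Then
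$$D(h_\nu)=\mu-1+\frac{\mu\theta}k\langle\sigma,\nu\rangle+2\lambda_\nu,\qquad 0\le\lambda_\nu\le\Lambda .$$
The point $y_{i,-b}$ is uniform and independent of $(\sigma,A_{i,b})$. Property 3 therefore gives $\mathbb E\Lambda\le1/q\le\alpha/100$.

With probability at least $0.89$, we thus have both $\Lambda\le\alpha$ and $\mathrm{Err}_D(G)\le\alpha$. Let $w$ be the fraction of coordinates in which $\hat\sigma$ differs from $\sigma$. On this event, $G(h_{\hat\sigma})\ge G(h_\sigma)$ implies $2\mu\theta w\le4\alpha$. If (2) fails, this means $w\le1/4$, and hence
$$\mathbb E\,w\le0.25+0.11=0.36.\tag{3}$$

**No coordinate of $\sigma$ can be recovered.** Fix $i$. Condition on the signs and chains of all the other indices. Write $A=(A_{i,+1},A_{i,-1})$ and $B=(B_{i,+1},B_{i,-1})$. We change the experiment in two steps.

First, for every public sample with tag $(i,b,j)$, use the flat from $B_{i,b}$ even if the tag has occurred before. This matters only if a tag with index $i$ repeats. That has probability at most
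$$\binom m2\cdot\frac\mu k\cdot\frac\mu{kN}\le\frac{s^2}{2N}\le0.02 .$$
After this change, $\hat\sigma$ is a function of $\tau$, $B$, the public tags, and independent randomness. Given $\sigma_i$, the tags are independent of $(\tau,B)$.

Second, for each value of $\sigma_i$, replace the law of $(\tau,B)$ by the product of its marginals. The synopsis $\tau$ is independent of $B$ given $A$, and $\mathrm{cor}(A,B)\le R\sqrt{3/q}$. By Lemma 2.4 and the choice of $q$, this step changes probabilities by at most $0.01$.

The law of $B$ does not depend on $\sigma_i$. Neither does the law of $\tau$, because flipping $\sigma_i$ and exchanging the two identically distributed chains of index $i$ leaves $D$ unchanged. In the modified experiment, only the public tags carry information about $\sigma_i$.

By (1), the KL divergence between the two laws of the tags is at most $4m(\mu/k)\theta^2=1/100$. Their total variation distance is therefore less than $0.08$, and any guess of $\sigma_i$ is wrong with probability at least $0.46$. In the original experiment, it follows that
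$$\Pr[\hat\sigma_i\ne\sigma_i]\ge0.46-0.02-0.01=0.43 .$$
Averaging over $i$ contradicts (3). This proves (2). ∎

## 5 Lower Bounds for General Classes

We finish by determining the dependence on $\alpha$ for each fixed class. The first bound holds even under approximate privacy.

**Theorem 5.1.** *Let $\mathrm{Ldim}(\mathcal H)=\infty$ and $\alpha\le1/4$. Suppose that an $\alpha$-accurate private-first algorithm has an $(\varepsilon,\delta)$-DP curator, where $\varepsilon<\infty$ and $\delta\le1/(4n)$. Then $m\ge1/(128\alpha^2)$.*

We use the following lemma.

**Lemma 5.2** (cf. [DS26]). *Let $J\ge3$, let $P_1,\dots,P_J$ be pairwise $(\varepsilon,\delta)$-indistinguishable, and let $g_1,\dots,g_J$ take values in $[0,1]$. Suppose that $\mathbb E_{P_i}g_j\ge b$ for $i<j$, and $\mathbb E_{P_i}g_j\le c$ for $i>j$. Then*
$$b-c\le\delta+\frac{\pi e^\varepsilon}{\ln J-1}.$$

*Proof.* Let $w_i\le e^\varepsilon$ be the density of the measure $\min\{P_i,e^\varepsilon P_1\}$ with respect to $P_1$. This measure has mass at least $1-\delta$, so
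$$\mathbb E_{P_i}g_j-\delta\le\mathbb E_{P_1}[w_ig_j]\le\mathbb E_{P_i}g_j.$$
Hilbert's inequality states that $|\sum_{i\ne j}w_ig_j/(j-i)|\le\pi\|w\|_2\|g\|_2$ for all $w,g\in\mathbb R^J$. Applying it pointwise gives
$$(b-\delta-c)\sum_{i<j}\frac1{j-i}\le\mathbb E_{P_1}\sum_{i\ne j}\frac{w_ig_j}{j-i}\le\pi e^\varepsilon J.$$
The sum on the left is at least $J(\ln J-1)$. ∎

*Proof of Theorem 5.1.* By Fact 2.2(a), we may work on an arbitrarily large domain $[N]$, with queries $h_t$ that equal $+1$ exactly on $\{1,\dots,t\}$. Put $\eta=0.01/(3n+1)$. Choose $J\ge3$ with $\pi e^\varepsilon/(\ln J-1)\le\eta$, and let $Q=100J(n+m+1)^2$.

A *configuration* $(z,x,t)$ is a tuple of $n+m+1$ distinct points, and its *pattern* is their relative order. Let $p(z,x,t)$ be the probability that $G(h_t)>0$ on inputs $z$ and $x$. Color each $(n+m+1)$-subset of $[N]$ by the values $\lfloor p/\eta\rfloor$ of all its arrangements. For large $N$, Ramsey's theorem gives a monochromatic set $V$ of size $2Q+1$. So there are numbers $p_\kappa\in[0,1]$ such that $|p(z,x,t)-p_\kappa|\le\eta$ for every configuration in $V$ with pattern $\kappa$.

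Suppose that $\kappa'$ arises from $\kappa$ by moving one private point to the right, across a block of consecutive entries of $(x,t)$. Reserve $J$ successive intervals of $V$, each large enough to hold the block, and fix the remaining points on the appropriate sides. Put the private point in interval $i$ and the block in interval $j$. The pattern is $\kappa$ for $i<j$ and $\kappa'$ for $i>j$. The law of the synopsis depends only on $i$, and the $J$ private data sets are pairwise neighbors. The probability that $G(h_t)>0$ given the synopsis is a function $g_j$ that depends only on $j$. Applying Lemma 5.2 to $g_j$ and to $1-g_j$ gives
$$|p_\kappa-p_{\kappa'}|\le\delta+3\eta.$$

By at most $n$ such moves, starting with the largest private point, we can place all of $z$ to the right of $(x,t)$. The resulting pattern $\kappa^*$ depends only on the internal order of $z$ and that of $(x,t)$. Moreover,
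$$|p(z,x,t)-p_{\kappa^*}|\le\eta+n(\delta+3\eta)\le0.26 .$$

Let $t$ be the median of $V$. For $\sigma=\pm1$, let $D_\sigma$ spread mass $(1+2\alpha\sigma)/2$ uniformly over the $Q$ points below $t$, and the remaining mass uniformly over the $Q$ points above $t$. Then $D_\sigma(h_t)=2\alpha\sigma$. By accuracy, $\Pr[G(h_t)>0]$ differs by at least $0.8$ between the two distributions.

The samples are distinct with probability at least $0.99$; otherwise, define $\kappa^*$ by breaking ties at random. It follows that $\mathbb E\,p_{\kappa^*}$ differs by at least $0.8-2(0.27)>1/4$. The internal order of $z$ is uniform and independent of $x$ under both distributions. Hence, by (1),
$$\tfrac14\le\mathrm{TV}(D_{+1}^m,D_{-1}^m)\le\sqrt{8m\alpha^2}.\qquad∎$$

**Proposition 5.3.** *Let $\mathcal H$ be infinite with $\mathrm{Ldim}(\mathcal H)<\infty$. As $\alpha\to0$, every $\alpha$-accurate private-first algorithm with a bounded curator has $m=\Omega(\log(1/\alpha)/\alpha)$.*

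*Proof.* Let the curator be $K$-bounded, let $r=\lceil1/\alpha\rceil-1$, and let $N\ge100Kr$. By Fact 2.2(b), we may work with the point functions $h_1,\dots,h_N$ on $[N]$. Draw $v_1,\dots,v_r$ independently and uniformly from $[N]$, and let $D$ be uniform on this multiset. If $\mathrm{Err}_D(G)\le\alpha<1/r$, then $S=\{i:G(h_i)>-1+1/r\}$ is exactly the support of $D$.

Write the public sample as $v_{I_1},\dots,v_{I_m}$, with independent uniform indices in $[r]$. Suppose that $m\le\frac12r\ln r$ and that $r$ is large. By the coupon collector bound, with probability at least $1/2$ some index $j$ is missed. Condition on such a sequence of indices.

If the synopsis were drawn from $P_0$, then $S$ would be independent of $v_j$. The event $\{v_j\in S,\ |S|\le r\}$ would then have probability at most $r/N$. By Cauchy–Schwarz, its true probability is at most $\sqrt{Kr/N}\le0.1$. The algorithm therefore succeeds with probability at most $0.6$, a contradiction. ∎

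**Corollary 5.4.** *Fix a class $\mathcal H$ of finite VC dimension, and require $\varepsilon$-DP or $\rho$-zCDP with a fixed positive parameter. As $\alpha\to0$, the least public sample size of an $\alpha$-accurate private-first algorithm is*
$$\begin{cases}0&\text{if }\mathcal H\text{ is finite},\\ \Theta(\log(1/\alpha)/\alpha)&\text{if }\mathcal H\text{ is infinite and }\mathrm{Ldim}(\mathcal H)<\infty,\\ \Theta(1/\alpha^2)&\text{if }\mathrm{Ldim}(\mathcal H)=\infty,\end{cases}$$
*where the constants may depend on $\mathcal H$.*

*Proof.* The Laplace mechanism handles finite classes. The second case follows from Theorem 3.1 and Proposition 5.3. The third follows from uniform convergence and Theorem 5.1. ∎
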